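\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{construction}{Construction}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\der}{\Longrightarrow}
\newcommand{\eqdef}{\triangleq}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\title{On the Redundancy of Codes Correcting a Fixed Number of Long Reverse-Complement or Palindromic Duplications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal redundancy of $q$-ary codes of length $n$ that correct $t$ reverse-complement, or $t$ palindromic, duplications of length $k$. Here $q$ and $t$ are fixed, and the duplications may overlap. For $7\log_q n\le k\le(\log n)^{O(1)}$, we prove that the optimal redundancy is $o(1)$ when $t\le2$, is $\Theta(\log\log n)$ when $3\le t\le5$, and is $(1+o(1))\log_q n$ when $6\le t\le11$. For every larger $t$ we determine it, in the same range of $k$, within a factor of $2+o(1)$. We also find a sharp transition in $k$. For every $t$, the optimal redundancy is $(t+o(1))\log_q n$ at $k=\floor{\log_q n-3\log_q\log_q n}$, and an increase of $O(\log\log n)$ in $k$ lowers it by more than half.
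\end{abstract}

\section{Introduction}

Data can be written into the genome of a living organism and later read from its offspring~\cite{Shi17}. In between, the stored string is copied many times, and a faulty copy may repeat one of its segments. We consider two such errors, in both of which the repeated segment is written backwards. A \emph{palindromic duplication} inserts the reversal of a segment right after that segment. A \emph{reverse-complement duplication} also exchanges $\mathsf{A}$ with $\mathsf{T}$, and $\mathsf{C}$ with $\mathsf{G}$, in the inserted copy. With duplication length $k=3$, respective examples are
\[
\mathsf{GATTCA}\der\mathsf{GATT\underline{TTA}CA}
\qquad\text{and}\qquad
\mathsf{GATTCA}\der\mathsf{GATT\underline{AAT}CA}.
\]
Errors act one after another, so a duplication may cut or copy the result of an earlier one.

String-duplication systems originate in~\cite{FSB16}, and codes for them in~\cite{JFSB17}. Codes for a single palindromic or reverse-complement duplication appear in~\cite{LWY19,BS22}. Yohananov and Schwartz~\cite{YS25} proved that, for every fixed $k\ge2$, codes correcting an unlimited number of these duplications have bounded size. They asked for the optimal code size when the number of duplications, $t$, is finite.

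Two recent papers address this question from opposite ends. For fixed $k$ and $t$, Zabokritskiy~\cite{Zab26} showed that a $q$-ary code of length $n$ needs redundancy $t\log_q n-O(1)$, and that $4\log_q n+O(1)$ suffices for $t=2$ and even $k$. The finite-length form of this lower bound loses $tk$ symbols, and is void once $k\ge\log_q n$. For $k\ge3\ceil{\log_q n}$, Sun and Ge~\cite{SG26} gave a code with one redundant symbol that corrects any number of duplications, provided they copy \emph{disjoint} factors of the codeword. One might therefore hope that any fixed number of long duplications can be corrected almost for free. To our knowledge, no published bound rules this out.

We show that this holds for two duplications when $k\ge7\log_q n$, and fails for three when $\log_q n\le k\le\sqrt n$. The reason is that three long duplications behave like one erased symbol. In one direction, we exhibit large sets of strings in which every pair is confused by three duplications. Consequently, once $k$ is large, a code for $t$ duplications yields Hamming-metric codes of distance $\floor{t/3}+1$ over any prescribed alphabet. In the other direction, for $k\ge7\log_q n$ and outside a vanishing fraction of all strings, two strings confused by $t$ duplications differ in at most $\floor{t/3}$ intervals of length $O(k)$. We also show that the coefficient $t$ in the bound of~\cite{Zab26} remains valid until $k$ is just below $\log_q n$, is attained there, and fails just above. Table~\ref{tab:summary} lists the results with their ranges.

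Section~\ref{sec:pre} fixes notation. Section~\ref{sec:lower} proves the lower bounds for long duplications, and Section~\ref{sec:codes} gives the codes. Section~\ref{sec:short} treats the transition near $k=\log_q n$. Section~\ref{sec:conc} lists what remains open.

\begin{table}[t]
\centering
\caption{The optimal redundancy $r_q(n;t)_k$ for either type of duplication, with $q$ and $t$ fixed and $n\to\infty$. Here $k_-=\floor{\log_q n-3\log_q\log_q n}$ and $k_+=\ceil{\log_q n+(2t+2)\log_q\log_q n}$.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
$k$ & $t$ & $r_q(n;t)_k$ & Location\\
\midrule
$7\log_q n\le k\le n$ & $1,2$ & $o(1)$ & Corollary~\ref{cor:main}\\
$7\log_q n\le k\le(\log n)^{O(1)}$ & $3,4,5$ & $\Theta(\log\log n)$ & Corollary~\ref{cor:main}\\
$7\log_q n\le k\le n^{o(1)}$ & $6,\dots,11$ & $(1+o(1))\log_q n$ & Corollary~\ref{cor:main}\\
$7\log_q n\le k\le n^{o(1)}$ & $\ge12$ & $\ge(\floor{t/6}-o(1))\log_q n$ & Corollary~\ref{cor:main}\\
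 & & $\le(\floor{t/3}-1+o(1))\log_q n$ & \\
\midrule
$k=k_-$ & $\ge1$ & $t\log_q n+O(\log\log n)$ & Corollary~\ref{cor:jump}\\
$k_+\le k\le n^{o(1)}$ & $\ge2$ & $\le(\floor{t/2}-1+o(1))\log_q n$ & Corollary~\ref{cor:jump}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\label{sec:pre}

Our strings are over $\Z_q$, $q\ge2$, and their positions are numbered from $1$. Intervals such as $(i,j]$ consist of integers, and $x_K$ is the factor of $x$ that occupies the interval $K$. We write $x^R$ for the reversal of $x$. In the reverse-complement setting, $\Z_q$ carries an involution without fixed points, and $\overline{x}$ is the result of applying it to every letter of $x$. Put
\[
x^\dagger\eqdef\begin{cases}\overline{x}^R&\text{for reverse-complement duplication,}\\ x^R&\text{for palindromic duplication.}\end{cases}
\]
Then $(xy)^\dagger=y^\dagger x^\dagger$ and $(x^\dagger)^\dagger=x$. Every statement below holds in both settings.

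The \emph{duplication at $p$}, of length $k$, is the map
\[
uvw\mapsto uvv^\dagger w,\qquad\text{where $|uv|=p$ and $|v|=k$.}
\]
We call $v$ its \emph{source} and $v^\dagger$ its \emph{copy}, and we denote one such step by $\der$. A \emph{history} is a sequence $h=(p_1,\dots,p_t)$, and $h(x)$ is obtained from $x$ by duplicating at $p_1,\dots,p_t$, in this order, if these steps are defined. The set of all such strings is $D^t(x)$. A position of $h(x)$ is \emph{original} if it holds one of the letters that $x$ started with, and is \emph{inserted} otherwise. The set of inserted positions depends only on $h$. In particular, $h$ and $h(x)$ determine $x$.

Two strings of equal length are \emph{$t$-confusable}, written $x\sim_t y$, if $D^t(x)\cap D^t(y)\ne\emptyset$. We use two immediate facts without further mention. If $x\sim_\tau y$ and $|x|\ge k$, then $x\sim_t y$ for all $t\ge\tau$. If $x\sim_\tau y$ and $x'\sim_{\tau'}y'$, then $xx'\sim_{\tau+\tau'}yy'$.

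\begin{definition}
A code $C\subseteq\Z_q^n$ \emph{corrects $t$ duplications} of length $k$ if no two distinct codewords are $t$-confusable. The largest size of such a code is $A_q(n;t)_k$, and the \emph{optimal redundancy} is
\[
r_q(n;t)_k\eqdef n-\log_q A_q(n;t)_k.
\]
\end{definition}

In asymptotic statements, $q\ge2$ and $t\ge1$ are fixed, $n\to\infty$, and $2\le k=k(n)\le n$. Implied constants may depend on $q$ and $t$, and on the exponent when we assume $k\le(\log n)^{O(1)}$. We use the Chernoff bound in the following form: a sum of independent indicators whose mean is at least $\mu$ is below $\mu/2$ with probability at most $\exp(-\mu/8)$.

Finally, let $\delta_Q(N,d)$ be the largest fraction of $\Z_Q^N$ occupied by a code of minimum Hamming distance at least $d$. By shortening, it is non-increasing in $N$. The \emph{redundancy coefficient}~\cite{YD04} is
\[
c(Q,d)\eqdef\liminf_{N\to\infty}\frac{-\log\delta_Q(N,d)}{\log N}.
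\]

\section{Lower Bounds for Long Duplications}
\label{sec:lower}

We begin with a pair of strings that three duplications confuse. The pair contains an arbitrary factor $w$, so it imposes few constraints even when $k$ is large. It is related to the synchronization step of~\cite{YS25}, which derives $vv^\dagger v$ from both $v$ and $vv$. Here, however, the two strings have the same length and need not contain any long repeat.

\begin{lemma}
\label{lem:three}
Let $v=awb$, where $a,w,b$ are strings, $|a|=|b|$, and $|v|=k$. Then
\[
vb^\dagger b\sim_3 vb^\dagger a^\dagger.
\]
\end{lemma}

\begin{proof}
The strings $awb$, $w^\dagger a^\dagger b^\dagger$ and $wbb^\dagger$ all have length $k$. Underlining each copy, we have
\begin{align*}
awb\,b^\dagger b
&\der awb\,\underline{b^\dagger w^\dagger a^\dagger}\,b^\dagger b\\
&\der awb\,b^\dagger w^\dagger a^\dagger b^\dagger\,\underline{baw}\,b\\
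&\der awb\,b^\dagger w^\dagger a^\dagger b^\dagger\,baw\,b\,\underline{b^\dagger w^\dagger a^\dagger},\\[1ex]
awb\,b^\dagger a^\dagger
&\der awb\,b^\dagger\,\underline{bb^\dagger w^\dagger}\,a^\dagger\\
&\der awb\,\underline{b^\dagger w^\dagger a^\dagger}\,b^\dagger\,bb^\dagger w^\dagger a^\dagger\\
&\der awb\,b^\dagger w^\dagger a^\dagger b^\dagger\,\underline{baw}\,bb^\dagger w^\dagger a^\dagger.
\end{align*}
Both derivations end in $vv^\dagger b^\dagger b\,vv^\dagger$.
\end{proof}

\begin{example}
Take palindromic duplication with $k=3$, $a=0$, $w=1$ and $b=2$. Then
\begin{align*}
01222&\der012\underline{210}22\der0122102\underline{201}2\der01221022012\underline{210},\\
01220&\der0122\underline{221}0\der012\underline{210}22210\der0122102\underline{201}2210.
\end{align*}
\end{example}

Next we pass from pairs to cliques. Let $\mathbf0\eqdef00^\dagger$ and $\mathbf1\eqdef11^\dagger$. These are distinct strings of length $2$, and each is fixed by $\dagger$.

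\begin{lemma}
\label{lem:clique}
Let $m\ge1$, $k\ge6m$, and $w\in\Z_q^{k-6m}$. The $m+1$ strings
\[
g_i(w)\eqdef\mathbf1^{2m}\,w\,\mathbf0^{2m+i}\,\mathbf1^{m-i},\qquad0\le i\le m,
\]
of length $k+4m$, are pairwise $3$-confusable.
\end{lemma}

\begin{proof}
Let $i<j$ and $d=j-i$. Put $a=\mathbf1^d$, $b=\mathbf0^d$, and $v=\mathbf1^{m-i+d}w\mathbf0^{2m+i-d}$. Then $|v|=k$, and $v$ has $a$ as a prefix and $b$ as a disjoint suffix. Moreover,
\[
g_j(w)=\mathbf1^{m+i-d}\,vb^\dagger b\,\mathbf1^{m-j},\qquad
g_i(w)=\mathbf1^{m+i-d}\,vb^\dagger a^\dagger\,\mathbf1^{m-j}.
\]
Lemma~\ref{lem:three} now applies.
\end{proof}

Placing such cliques side by side produces a Hamming space.

\begin{theorem}
\label{th:hamming}
Let $m\ge1$, $Q=m+1$, $k\ge6m$, and $n\ge k+4m$. Put $\mu=\floor{n/(k+4m)}\,Qq^{-10m}$. Then
\[
q^{-n}A_q(n;t)_k\le\delta_Q\bigl(\ceil{\mu/2},\floor{t/3}+1\bigr)+\exp(-\mu/8).
\]
\end{theorem}

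\begin{proof}
Fix $\floor{n/(k+4m)}$ disjoint intervals of length $k+4m$. Call one of them \emph{active} in $x$ if it holds $g_i(w)$ for some $i$ and $w$, which are then unique. For a uniformly random $x$, the intervals are active independently, each with probability $Qq^{-10m}$. So at most a fraction $\exp(-\mu/8)$ of the strings have fewer than $\mu/2$ active intervals.

Put two strings in the same class if they have the same active intervals and differ only in the indices $i$ used there. A class with $N$ active intervals is thereby identified with $\Z_Q^N$. By Lemma~\ref{lem:clique}, two of its members at Hamming distance at most $\floor{t/3}$ are $t$-confusable. A code therefore contains at most a fraction $\delta_Q(N,\floor{t/3}+1)$ of the class. Summing over the classes, and using monotonicity in $N$, gives the claim.
\end{proof}

\begin{corollary}
\label{cor:lower}
For fixed $q$ and $t$, the following hold.
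\begin{enumerate}
\item If $t\ge3$ and $\log_q n\le k\le\sqrt n$, then $r_q(n;t)_k\ge\log_q\log_q n-O(1)$.
\item If $6\le k\le n$, then $r_q(n;t)_k\ge\floor{t/6}\log_q(n/k)-O(1)$.
\item If $k\to\infty$ and $k=n^{o(1)}$, then for every fixed $Q\ge2$,
\[
r_q(n;t)_k\ge\bigl(c(Q,\floor{t/3}+1)-o(1)\bigr)\log_q n.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
We apply Theorem~\ref{th:hamming} three times. For the first claim, take $m=\floor{\frac1{40}\log_q n}$. Then $\mu=\Omega(n^{1/4})$, and a code of distance at least $2$ occupies at most a fraction $1/Q$ of its space.

The second claim is trivial for bounded $n/k$. Otherwise take $m=1$, so that $\mu=\Theta(n/k)$. The Hamming bound with radius $\floor{t/6}$ gives $q^{-n}A_q(n;t)_k=O(\mu^{-\floor{t/6}})$.

For the third claim, take $m=Q-1$, so that $\mu=n^{1-o(1)}$.
\end{proof}

In particular, for $3\ceil{\log_q n}\le k\le\sqrt n$, the disjointness assumption of~\cite{SG26} cannot be removed. This is so even for three duplications, and even if any constant redundancy is allowed.

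\section{Codes for Long Duplications}
\label{sec:codes}

We now show that the number three in Lemma~\ref{lem:three} is the smallest possible for typical strings, and use this to build codes.

\subsection{Rigid Strings}

Any confusion splits into local ones.

\begin{lemma}
\label{lem:local}
If $x\sim_t y$, then there are factorizations
\[
x=w^{(0)}u^{(1)}w^{(1)}\cdots u^{(\ell)}w^{(\ell)},\qquad
y=w^{(0)}v^{(1)}w^{(1)}\cdots v^{(\ell)}w^{(\ell)},
\]
and integers $\tau_i,\tau'_i\ge0$ with $\sum_i\tau_i=\sum_i\tau'_i=t$, such that for every $i$,
\[
\tau_i+\tau'_i\ge1,\qquad|u^{(i)}|,|v^{(i)}|\le4tk,\qquad D^{\tau_i}(u^{(i)})\cap D^{\tau'_i}(v^{(i)})\ne\emptyset.
\]
\end{lemma}

\begin{proof}
Let $z=h(x)=h'(y)$, and let $I$ and $I'$ be the inserted positions of the two histories. Each of these sets has $tk$ elements, all larger than $k$, and is a union of at most $t$ intervals. Hence $U\eqdef\bigcup_{j\in I\cup I'}[j-k,j]$ has at most $4tk$ elements. Let $U_1,\dots,U_\ell$ be its maximal intervals.

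Consider one duplication of $h$, and the interval of $z$ that runs from the first letter of its source to the last letter of its copy. Apart from the $k$ source letters, every letter in this interval belongs to the copy or was inserted later. So the interval ends in $I$ and has at most $k$ positions outside $I$. It is therefore contained in a single $U_i$. The same holds for the duplications of $h'$.

Let $\tau_i$ and $\tau'_i$ count the duplications of $h$ and of $h'$ that lie in $U_i$. Let $u^{(i)}$ and $v^{(i)}$ consist of the letters of $z$ at $U_i\setminus I$ and at $U_i\setminus I'$. Those duplications derive $z_{U_i}$ from $u^{(i)}$ and from $v^{(i)}$, respectively. The positions outside $U$ are original in both histories, and they form the strings $w^{(i)}$.
\end{proof}

The next lemma bounds the number of strings involved in an unbalanced or a cheap local confusion. Its third part is the main step.

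\begin{lemma}
\label{lem:count}
Fix a length $L$, and histories $h$ and $h'$ with $\tau$ and $\tau'$ duplications. Let $\cU$ be the set of $u\in\Z_q^L$ such that $h(u)=h'(v)$ for some $v\ne u$.
\begin{enumerate}
\item If $\tau<\tau'$, then $|\cU|\le q^{L-(\tau'-\tau)k}$.
\item If $\tau=\tau'=1$, then $|\cU|\le q^{L-k}$.
\item If $\tau=\tau'=2$, then $|\cU|\le q^{L-k/6+2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\cU\ne\emptyset$. Write $z=h(u)=h'(v)$, and let $I$ and $I'$ be the inserted positions of $h$ and $h'$. Since $u\ne v$, we have $I\ne I'$. The first part holds because $v$ determines $u$ and has length $L-(\tau'-\tau)k$.

For the second part, let the two duplications be at $p<p'$. It suffices to find $2k$ letters of $z$ that are determined by the other $L-k$. If $p'-p\ge k$, take the two copies, each letter of which is determined by an earlier letter. If $p'-p<k$, take the positions $(p-k,p]\cup(p',p'+k]$. Reflecting such a position about $p+\frac12$ or $p'+\frac12$, respectively, gives a position of $(p-k,p'+k]$ that determines it and is strictly closer to $(p,p']$. So all these letters are determined by $z_{(p,p']}$.

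We prove the third part in three steps.

\textbf{Step 1: Tracing the letters.} Let $\pi(j)$ be the position of $u$ from which $z_j$ descends under $h$, and define $\pi'(j)$ likewise for $v$ and $h'$. Write
\[
\sF_i(j)\eqdef j-i,\qquad\sB_c(j)\eqdef2c+1-j,
\]
where $c$ may be a half-integer. For one duplication at $p$, the tracing map is $\sF_0$ up to $p$, then $\sB_p$ on the next $k$ positions, and then $\sF_k$. Compose two such maps, for $h=(p_1,p_2)$, and put $c=\min\{p_1,p_2\}$. The result $\pi$ consists of six consecutive \emph{pieces}, some possibly empty. The first is $\sF_0$ on $[1,c]$, the last is $\sF_{2k}$, and the four in between are as follows, with lengths in brackets:
\[
\begin{array}{lllll}
\text{Type I:}&\sB_c\ [d],&\sF_{2d}\ [d],&\sB_{c+d}\ [k-d],&\sB_{c+k/2}\ [k-d];\\[0.5ex]
\text{Type II:}&\sB_c\ [k],&\sF_k\ [d],&\sB_{c+d+k/2}\ [m],&\sF_{2k+2d}\ [k-m].
\end{array}
\]
Type I occurs when $d=p_2-p_1\in[0,k]$, and then $I=(c,c+2k]$. Type II occurs when $d=p_2-p_1-k\ge1$, with $m=\min\{d,k\}$, and when $d=p_1-p_2\ge1$, with $m=k$. In Type II, $I=(c,c+k]\cup(c+k+d,c+2k+d]$. We write $c'$ and $d'$ for the parameters of $h'$.

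\textbf{Step 2: A long disagreement.} We claim that there is an interval $J$, with $|J|\ge k/2$, that lies in a piece of one of the two maps and meets no piece of the other map with the same formula. The claim is symmetric in $h$ and $h'$, so two cases suffice.

\emph{Case 1: $c<c'$.} The formula $\sB_c$ does not occur in $\pi'$. So that piece of $\pi$ serves as $J$, unless $h$ has Type I with $d<k/2$. In the latter situation take $J=(c+\floor{3k/2},c+2k]$, which lies in the piece $\sB_{c+k/2}$. A piece of $\pi'$ with this formula has subscript smaller than $c'+k/2$. It is therefore the piece $\sB_{c'}$ or, in Type I, the piece $\sB_{c'+d'}$. Each of these ends at most $k$ positions after its subscript, hence no later than $c+3k/2$, and so misses $J$.

\emph{Case 2: $c=c'$.} Since $I\ne I'$, one of the histories, say $h$, has Type II. One of its pieces $\sB_{c+d+k/2}$ and $\sF_{2k+2d}$ has length at least $k/2$. If $h'$ has Type II, then $d'\ne d$, and neither formula occurs in $\pi'$. If $h'$ has Type I, then again neither occurs, unless $d'=d+k/2$. In that event let $J$ be the piece $\sF_{2d'}$ of $\pi'$. It has length $d'>k/2$ and ends no later than $c+2k$. As $k<2d'\le2k$, only the last piece of $\pi$ can have the same formula, and that piece starts after $c+2k$.

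This proves the claim. Two different formulas never agree if their slopes are equal, and agree at most once otherwise. Each map has at most four pieces of either slope. Thus $\pi(j)\ne\pi'(j)$ for at least $k/2-4$ positions $j\in J$.

\textbf{Step 3: Counting.} Form a bipartite multigraph on the variables $u_1,\dots,u_L$ and $v_1,\dots,v_L$, in which edge $j$ joins $u_{\pi(j)}$ to $v_{\pi'(j)}$. In a solution of $h(u)=h'(v)$, either end of an edge determines the other. Hence $|\cU|\le q^\gamma$, where $\gamma$ is the number of connected components.

Let $\eta=|I\setminus I'|=|I'\setminus I|$. Exactly $L-\eta$ positions are original in both histories, and we call their edges \emph{common}. Every letter precedes all of its copies, so the first edge of each component is common. Therefore
\begin{equation}
\label{eq:first}
\gamma\le L-\eta,
\end{equation}
which completes the proof if $\eta\ge k$.

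Assume $\eta<k$. For a common edge $j$, the numbers $j-\pi(j)=|I\cap[1,j]|$ and $j-\pi'(j)=|I'\cap[1,j]|$ are multiples of $k$ that differ by at most $\eta$. So every common edge joins some $u_i$ to $v_i$. Contract these edges, which leaves $L+\eta$ vertices. By symmetry, suppose that $J$ lies in a piece of $\pi$. Consider the vertices $u_{\pi(j)}$ with $j\in J$ and $\pi(j)\ne\pi'(j)$, together with the $\eta$ uncontracted vertices $v_i$. They are all distinct, and each has a neighbor other than itself. Hence
\begin{equation}
\label{eq:second}
\gamma\le L+\eta-\tfrac12\bigl(\eta+k/2-4\bigr).
\end{equation}
Adding~\eqref{eq:first} to twice~\eqref{eq:second} gives $3\gamma\le3L-k/2+4$, as required.
\end{proof}

We shall discard every string that contains one of these rare factors.

\begin{definition}
Let $s\in\{1,2\}$. A string $u$ of length at most $4tk$ is \emph{$s$-fragile} if $D^\tau(u)\cap D^{\tau'}(v)\ne\emptyset$ for some $v\ne u$ and some $\tau,\tau'\le t$ with either $\tau<\tau'$ or $\tau=\tau'\le s$. A string is \emph{$s$-rigid} if none of its factors is $s$-fragile.
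\end{definition}

The case $s=2$ gives our main result, and $s=1$ is used in Section~\ref{sec:short}. Recall that $k_+=\ceil{\log_q n+(2t+2)\log_q\log_q n}$.

\begin{theorem}
\label{th:rigid}
Suppose that $s=2$ and $k\ge7\log_q n$, or that $s=1$ and $k\ge k_+$. Put $\beta=\floor{t/(s+1)}$.
\begin{enumerate}
\item A fraction $1-o(1)$ of the strings in $\Z_q^n$ are $s$-rigid.
\item If $x\sim_t y$ and both are $s$-rigid, then they agree outside at most $\beta$ disjoint intervals $J_i$, each of length at most $4tk$. Moreover, $x_{J_i}\sim_{\tau_i}y_{J_i}$ with $\sum_i\tau_i\le t$.
\end{enumerate}
\end{theorem}

\begin{proof}
A fragile factor has at most $n$ possible locations and $4tk$ possible lengths. There are $O(k^{2t})$ pairs of histories that may witness it, since all the strings involved have length at most $5tk$. We apply Lemma~\ref{lem:count} and a union bound. For $s=2$, the fraction of non-rigid strings is
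\[
O(nk^{2t+1}q^{-k/6})=O(k^{2t+1}q^{-k/42})=o(1).
\]
For $s=1$ it is $O(nk^{2t+1}q^{-k})$. For large $n$ this expression decreases in $k\ge k_+$, and at $k_+$ it is $O(1/\log n)$.

For the second part, apply Lemma~\ref{lem:local}. If $\tau_i\ne\tau'_i$, then $u^{(i)}$ and $v^{(i)}$ have different lengths, and the longer one is fragile. So $\tau_i=\tau'_i$ for all $i$, and $u^{(i)}$ and $v^{(i)}$ occupy the same interval of $x$ and of $y$. Rigidity also forces $\tau_i\ge s+1$ whenever $u^{(i)}\ne v^{(i)}$. This can happen for at most $\beta$ indices.
\end{proof}

\subsection{The Code Construction}

If $\beta=0$, the rigid strings already form a code. Assume from now on that $\beta\ge1$. Protecting the intervals $J_i$ letter by letter would cost $\Omega(k)$ symbols. Instead we protect short hashes of blocks, a familiar device from deletion codes~\cite{BGZ18}.

Let $W=4tk$. A string of length $(\beta+1)W$ is $t$-confusable with at most $((\beta+1)W+tk)^{2t}$ others. We can therefore color these strings greedily with colors $0,\dots,Q-1$, where $2\le Q\le k^{O(1)}$, so that distinct $t$-confusable strings get different colors. Define the \emph{frames}
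\[
K_j\eqdef\bigl((j-\beta-1)W,\,jW\bigr],\qquad1\le j\le N\eqdef\ceil{n/W}+\beta.
\]
For $x\in\Z_q^n$, padded with zeros on both sides, let $\chi(x)\in\Z^N$ list the colors of $x_{K_1},\dots,x_{K_N}$. Let $\cE$ be the set of nonzero $e\in\Z^N$ such that $|e_j|<Q$ for all $j$, and the support of $e$ is covered by $\beta$ intervals of length $\beta+2$.

\begin{lemma}
\label{lem:frames}
Under the assumptions of Theorem~\ref{th:rigid}, if $x\ne y$ are $s$-rigid and $x\sim_t y$, then $\chi(x)-\chi(y)\in\cE$.
\end{lemma}

\begin{proof}
Each $J_i$ meets at most $\beta+2$ consecutive frames, which gives the condition on the support. A position where $x$ and $y$ differ lies in $\beta+1$ frames, and their $2\beta+2$ boundaries are distinct multiples of $W$. Each $J_i$ is split by at most one such boundary. So one of these frames, $K$, splits no $J_i$. Then $x_K\ne y_K$ and $x_K\sim_t y_K$, so their colors differ.
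\end{proof}

It remains to detect the vectors in $\cE$. The first part of the next lemma is Varshamov's greedy argument~\cite{Var57}. The second uses Behrend's convexity idea~\cite{Beh46}. It is a burst version of the equality $c(Q,4)=1$, for which see~\cite{Yek26}.

\begin{lemma}
\label{lem:hash}
There is a homomorphism $f$ from $\Z^N$ to a finite abelian group $\Gamma$ that vanishes nowhere on $\cE$, with
\[
\log|\Gamma|\le(\beta-1)\log N+O(\log Q).
\]
If $\beta=3$, there is also one with $\log|\Gamma|\le\log N+O(\log Q+\sqrt{\log N\log Q})$.
\end{lemma}

\begin{proof}
At most $E\eqdef N^{\beta-1}(2Q)^{\beta(\beta+2)}$ vectors of $\cE$ have their last nonzero entry at a given index $j$. Take a prime $p\in(E,2E]$, and put $f(e)=\sum_je_j\alpha_j\in\Z_p$. Choose $\alpha_1,\alpha_2,\dots$ in order. Each vector ending at $j$ excludes one value of $\alpha_j$, so a valid choice always remains.

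Now let $\beta=3$. Put $\nu=\ceil{\sqrt{\log N/\log Q}}$, $M=\ceil{N^{1/\nu}}$, and $\Lambda=15Q^5$. Following a Hamiltonian path of the grid, choose distinct points $P_1,\dots,P_N\in\{1,\dots,M\}^\nu$ with consecutive points at Euclidean distance $1$. Take a prime $p$ with $(16\Lambda+1)^\nu<p\le2(16\Lambda+1)^\nu$. Label the residue classes of $\Z^\nu$ modulo $16\Lambda+1$ by distinct nonzero elements of $\Z_p$, and let $\alpha_j$ be the label of $P_j$. Writing $\omega_j=Q^{j\bmod5}e_j$, let $f(e)$ consist of
\[
\sum_j\omega_j,\qquad\sum_j\omega_jP_j,\qquad\sum_j\omega_j\|P_j\|^2,\qquad\sum_je_j\alpha_j^i\quad(0\le i\le14),
\]
reduced modulo $\Lambda+1$, $\Lambda M+1$, $\Lambda\nu M^2+1$, and $p$, respectively. The group has order at most $M^{\nu+2}Q^{O(\nu)}\le N^{1+2/\nu}Q^{O(\nu)}$, which is within the stated bound.

Suppose that $e\in\cE$ and $f(e)=0$. Since $\sum_j|\omega_j|\le\Lambda$, the first three sums vanish over the integers. Hence, for every point $P$,
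\begin{equation}
\label{eq:sphere}
\sum_j\omega_j\|P_j-P\|^2=0.
\end{equation}
Split the support of $e$ into at most three nonempty parts, each within an interval of length $5$. The \emph{weight} of a part is the sum of its $\omega_j$. It is a nonzero integer, because the powers of $Q$ in a part are distinct and $0<|e_j|<Q$. As there are at most three parts, we can select one so that the weights of all the others have the same sign. Let $P$ be a point $P_j$ of the selected part, and let $\rho$ be the maximum of $\|P_j-P\|$ over the support of $e$.

We claim that $\rho\le8\Lambda$. Points of one part are within distance $4$ of each other, so we may assume that the maximum is attained outside the selected part. Choose a representative point in each part, using $P$ and a point at distance $\rho$ from $P$ for their respective parts. Replacing $P_j$ by its representative changes $\|P_j-P\|^2$ by at most $8\rho$. After these replacements, the sum in~\eqref{eq:sphere} has absolute value at least $\rho^2$. Thus $\rho^2\le8\rho\Lambda$, proving the claim.

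It follows that the at most $15$ points in the support have distinct labels. The last $15$ checks then form a Vandermonde system, which forces $e_j\equiv0\pmod p$ for all $j$. As $p>Q$, we get $e=0$, a contradiction.
\end{proof}

\begin{construction}
\label{con:code}
With $f$ and $\Gamma$ from Lemma~\ref{lem:hash}, and for $\sigma\in\Gamma$, let
\[
C_\sigma\eqdef\{x\in\Z_q^n:\text{$x$ is $s$-rigid and }f(\chi(x))=\sigma\}.
\]
\end{construction}

\begin{theorem}
\label{th:upper}
Fix $q$ and $t$. Suppose that $k\ge7\log_q n$ and $\beta=\floor{t/3}$, or that $k\ge k_+$ and $\beta=\floor{t/2}$. Then
\[
r_q(n;t)_k\le\begin{cases}
o(1)&\text{if $\beta=0$,}\\
(\beta-1)\log_q n+O(\log k)&\text{if $\beta\ge1$,}\\
\log_q n+O(\sqrt{\log n\log k})&\text{if $\beta=3$.}
\end{cases}
\]
\end{theorem}

\begin{proof}
The case $\beta=0$ follows from Theorem~\ref{th:rigid}. For $\beta\ge1$, every $C_\sigma$ corrects $t$ duplications, by Lemmas~\ref{lem:frames} and~\ref{lem:hash}. These codes partition the $(1-o(1))q^n$ rigid strings, so one of them has redundancy at most $\log_q|\Gamma|+o(1)$. Finally, $N=O(n)$, $\log Q=O(\log k)$, and $k\le n$.
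\end{proof}

Together with the lower bounds, this gives our main result.

\begin{corollary}
\label{cor:main}
Fix $q$ and $t$, and let $7\log_q n\le k\le n$.
\begin{enumerate}
\item If $t\le2$, then $r_q(n;t)_k=o(1)$.
\item If $3\le t\le5$ and $k\le(\log n)^{O(1)}$, then $r_q(n;t)_k=\Theta(\log\log n)$.
\item If $6\le t\le11$ and $k=n^{o(1)}$, then $r_q(n;t)_k=(1+o(1))\log_q n$.
\item If $t\ge12$ and $k=n^{o(1)}$, then
\[
\floor{t/6}-o(1)\le\frac{r_q(n;t)_k}{\log_q n}\le\floor{t/3}-1+o(1).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Combine the first two parts of Corollary~\ref{cor:lower} with Theorem~\ref{th:upper} for $\beta=\floor{t/3}$.
\end{proof}

For comparison, a code correcting $t$ arbitrary insertion bursts of length $k\le n/t$ needs redundancy at least $tk$, since no two of its codewords can share their first $n-tk$ letters. For $7\log_q n\le k\le n^{o(1)}$, this is at least $7t\log_q n$, whereas our codes use fewer than $\frac t3\log_q n$ redundant symbols for large $n$. Sun and Ge~\cite{SG26} asked for further regimes with such a saving.

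\section{Duplication Length Near $\log_q n$}
\label{sec:short}

When $k$ is somewhat smaller than $\log_q n$, a typical string already contains many factors $vv^\dagger$ with $|v|=k$, and so it is not rigid. We obtain a lower bound by packing ancestors, as was done for tandem duplication in~\cite{KT18}. This avoids the loss of $tk$ symbols that comes from packing descendants in~\cite{Zab26}. Recall that $k_-=\floor{\log_q n-3\log_q\log_q n}$.

\begin{theorem}
\label{th:short}
Fix $q$ and $t$. If $2\le k\le k_-$, then
\[
t\log_q(n/k)-O(1)\le r_q(n;t)_k\le t(2\log_q n-k)+O(\log k).
\]
\end{theorem}

\begin{proof}
For the lower bound, cut each string into blocks of length $k$, followed by a shorter tail. Call two blocks equivalent if they are equal or are exchanged by $\dagger$. A \emph{run} is a maximal sequence of consecutive equivalent blocks, and a \emph{doublet} is a run of exactly two blocks, of the form $vv^\dagger$.

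Among four consecutive uniformly random blocks, the middle two form a doublet with probability at least $q^{-k}(1-2q^{-k})^2\ge q^{-k}/4$. Put $\mu=\floor{n/(4k)}q^{-k}/4$, and note that $\mu=\Omega(\log^2n)$. All but a fraction $\exp(-\mu/8)=n^{-\omega(1)}$ of the strings have at least $\mu/2$ doublets.

From such a string, delete the second block of each of $t$ doublets. Different choices give different sequences of run lengths, so we obtain at least $\binom{\ceil{\mu/2}}{t}$ strings of length $n-tk$. Suppose that $x$ and $y$ both yield the same string $w$. Then they arise from $w$ by duplicating sets $S$ and $S'$ of $t$ blocks each. Duplicating every block of $S\cup S'$ once gives a common descendant, reached from each of them in $|S\setminus S'|\le t$ steps. So distinct codewords yield disjoint sets, and
\[
A_q(n;t)_k\le q^{n-tk}\Big/\binom{\ceil{\mu/2}}{t}+q^n\exp(-\mu/8)=O\bigl(q^n(k/n)^t\bigr).
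\]

For the upper bound, we estimate the expected number of strings $y\sim_t x$ for a uniformly random $x$. By Lemma~\ref{lem:local}, such a $y$ is determined by $x$, the locations and lengths of $u^{(1)},\dots,u^{(\ell)}$, and the local histories. There are $O(1)$ choices for $\ell$ and the numbers $\tau_i,\tau'_i$, and then $n^\ell k^{O(1)}$ choices for the rest. Put
\[
\Delta\eqdef\sum_i\max\{\tau'_i-\tau_i,0\}\le t,\qquad\text{so that}\qquad\ell\le\sum_i\max\{\tau_i,\tau'_i\}=t+\Delta.
\]
The factors $u^{(i)}$ are disjoint. By the first part of Lemma~\ref{lem:count}, a given choice is therefore consistent with $x$ with probability at most $q^{-k\Delta}$. Since $nq^{-k}\ge1$, the expectation is at most
\[
k^{O(1)}\max_{\Delta\le t}\,n^t(nq^{-k})^\Delta=k^{O(1)}n^{2t}q^{-tk}.
\]
By Tur\'an's theorem, a graph on $q^n$ vertices with average degree $d$ has an independent set of size at least $q^n/(d+1)$. This gives the required code.
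\end{proof}

The two bounds meet, to first order, at $k=k_-$.

\begin{corollary}
\label{cor:jump}
For all fixed $q$ and $t\ge1$,
\[
r_q(n;t)_{k_-}=t\log_q n+O(\log\log n),
\]
whereas for $k_+\le k\le n$,
\[
r_q(n;t)_k\le\max\{\floor{t/2}-1,0\}\log_q n+O(\log k).
\]
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{th:short} with $k=k_-$. The second is Theorem~\ref{th:upper} with $\beta=\floor{t/2}$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

We considered the finite-error question of~\cite{YS25} for duplication lengths that grow with $n$. For $7\log_q n\le k\le(\log n)^{O(1)}$, the optimal redundancy first becomes unbounded at the third duplication, and first becomes logarithmic at the sixth. For every fixed $t$, it also drops by more than half within a window of width $O(\log\log n)$ around $k=\log_q n$.

We have not determined the leading coefficient for long duplications when $t\ge12$. By the third part of Corollary~\ref{cor:lower}, attaining $\floor{t/6}$ would imply that $c(Q,d)$ meets the Hamming bound $\floor{(d-1)/2}$ for every $Q$, where $d=\floor{t/3}+1$. Yekhanin's bound $c(Q,d)\le d-3$~\cite{Yek26} gives this for $d=4,5$, and as far as we know it is open for $d\ge6$. The cases $t=12,13,14$, where the coefficient lies between $2$ and $3$, therefore look the most accessible. We also do not know how far the constant $7$ can be lowered. Finally, Construction~\ref{con:code} only establishes existence, and efficient encoders remain to be found.

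\begin{thebibliography}{99}

\bibitem{Shi17}
S.~L. Shipman, J.~Nivala, J.~D. Macklis, and G.~M. Church, CRISPR--Cas encoding of a digital movie into the genomes of a population of living bacteria, \emph{Nature} 547 (2017), 345--349.

\bibitem{FSB16}
F.~Farnoud, M.~Schwartz, and J.~Bruck, The capacity of string-duplication systems, \emph{IEEE Trans. Inform. Theory} 62(2) (2016).

\bibitem{JFSB17}
S.~Jain, F.~Farnoud, M.~Schwartz, and J.~Bruck, Duplication-correcting codes for data storage in the DNA of living organisms, \emph{IEEE Trans. Inform. Theory} 63(8) (2017).

\bibitem{LWY19}
A.~Lenz, A.~Wachter-Zeh, and E.~Yaakobi, Duplication-correcting codes, \emph{Des. Codes Cryptogr.} 87 (2019), 277--298.

\bibitem{BS22}
E.~Ben-Tolila and M.~Schwartz, On the reverse-complement string-duplication system, \emph{IEEE Trans. Inform. Theory} 68(11) (2022).

\bibitem{YS25}
L.~Yohananov and M.~Schwartz, On the coding capacity of reverse-complement and palindromic duplication-correcting codes, \emph{Des. Codes Cryptogr.} 93 (2025), 3283--3302; arXiv:2312.00394.

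\bibitem{Zab26}
A.~L. Zabokritskiy (Yohananov), Coding for multiple reverse-complement and palindromic duplications, arXiv:2609.00779 (2026).

\bibitem{SG26}
Y.~Sun and G.~Ge, On the palindromic/reverse-complement duplication correcting codes, arXiv:2602.01151 (2026).

\bibitem{YD04}
S.~Yekhanin and I.~Dumer, Long nonbinary codes exceeding the Gilbert--Varshamov bound for any fixed distance, \emph{IEEE Trans. Inform. Theory} 50(10) (2004); arXiv:cs/0406039.

\bibitem{BGZ18}
J.~Brakensiek, V.~Guruswami, and S.~Zbarsky, Efficient low-redundancy codes for correcting multiple deletions, \emph{IEEE Trans. Inform. Theory} 64(5) (2018).

\bibitem{Var57}
R.~R. Varshamov, Estimate of the number of signals in error correcting codes, \emph{Dokl. Akad. Nauk SSSR} 117 (1957), 739--741.

\bibitem{Beh46}
F.~A. Behrend, On sets of integers which contain no three terms in arithmetical progression, \emph{Proc. Natl. Acad. Sci. USA} 32 (1946), 331--332.

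\bibitem{Yek26}
S.~Yekhanin, Nonlinear fixed-distance codes via real lifts of moment configurations, arXiv:2610.19960 (2026).

\bibitem{KT18}
M.~Kova\v{c}evi\'c and V.~Y.~F. Tan, Asymptotically optimal codes correcting fixed-length duplication errors in DNA storage systems, \emph{IEEE Commun. Lett.} 22(11) (2018).

\end{thebibliography}

\end{document}
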